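# A Short Proof That a Rectangle Can Be Detected from Uniform Examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kawase (1992) gave an algorithm that approximates an unknown rectangle of arbitrary orientation from polynomially many uniform random points in it. We prove his theorem, for the same algorithm and with a smaller sample size, from two short lemmas: the convex hull of the examples nearly fills the target, and the output is never larger than the target. Both are proved from first principles, and the orientation of the output is never estimated. A separate supplement obtains the optimal order of the sample size.

**Key words:** rectangle detection, uniform distribution, convex hull, minimum-area enclosing rectangle

## 1 Introduction

Suppose that points are drawn uniformly at random from an unknown rectangle $C$. The Rectangle Detection Problem asks for a rectangle $H$ whose symmetric difference with $C$ has small area. We write $Er(H|C)$ for this area divided by the area of $C$.

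The axis-parallel case is a standard example in PAC learning [Blu89]. For arbitrary orientation, Kawase [Kaw92] proposed an algorithm $A_0$ and proved that $(26/\epsilon)^2\log(4/\delta)+4$ examples guarantee

$$\Pr\{Er(H|C)<\epsilon\}>1-\delta .$$

Most of his proof is spent on the part of $H$ outside $C$. He finds a hull edge of small inclination, compares three auxiliary enclosing rectangles under a second error measure, and estimates the largest of them by similar triangles.

We replace all of this by the inequality $\operatorname{area}(H)\le\operatorname{area}(C)$. It implies that $H$ covers no more area outside $C$ than it misses inside $C$, and the missed part is easy to bound. As a result, $(8/\epsilon)^2\log(4/\delta)+3$ examples suffice.

The ingredients have the following sources.

- The four corner zones and the inner rectangle in Lemma 4.2 are Kawase's. We use a union bound in place of his combinatorial lemma.
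- The statement of Lemma 4.3 is the theorem of Freeman and Shapira [Fre75], which [Kaw92] does not use. Turning a rectangle around fixed contact points is also a known idea [Fre75], [Tou83], and Lin and Liu [Lin18] give a proof along these lines by calculus. Our proof multiplies the areas obtained from two opposite turns, and needs no derivatives, trigonometry or case analysis.
- Bounding the error of a smallest enclosing set by twice the missed area is a device used by Brunel [Bru13] for polytopes.

We know of no other published proof for $A_0$. One could be assembled from [Fre75] and an estimate that is uniform over all rectangles, either the Vapnik–Chervonenkis bound of [Blu89] or a discretization like that of [Bru13]. The proof below needs no such estimate. Its only probabilistic tool is a union bound over four fixed events.

## 2 Preliminaries

Polygons are closed regions of the plane, and logarithms are natural. We write $P-Q$ for set difference and $P\oplus Q$ for symmetric difference.

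The *target* $C$ is a rectangle of positive area, with any position, orientation and aspect ratio. The set of *examples* $X=\{x_1,\dots,x_n\}$ consists of $n\ge3$ independent uniform points of $C$. With probability one they are not all on a line, and we assume this throughout. A rectangle $H$ is *$\epsilon$-close* to $C$ if

$$Er(H|C)=\frac{\operatorname{area}(H\oplus C)}{\operatorname{area}(C)}<\epsilon .$$

## 3 Rectangle Detection Algorithm

We recall the algorithm of [Kaw92]. For a convex polygon $S$, let $R(S,i)$ be the smallest rectangle that encloses $S$ and has the $i$-th edge of $S$ on one of its sides.

> **algorithm** $A_0$ (input $X$)
>
> 1. Compute the convex hull $S$ of $X$.
> 2. Compute $R(S,i)$ for every edge of $S$.
> 3. Output one of these rectangles with the least area.

From now on $S$ is the hull and $H$ is the output, so that $S\subseteq H\cap C$. Ties in line 3 may be broken in any way. A direct implementation takes $O(n^2)$ operations.

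## 4 Analysis of Algorithm

**Theorem 4.1.** Let $\epsilon>0$ and $0<\delta<1$. For every target $C$, if

$$n\ \ge\ \left(\frac{8}{\epsilon}\right)^2\log\frac4\delta+3,$$

then the output of $A_0$ is $\epsilon$-close to $C$ with probability greater than $1-\delta$.

This threshold is below Kawase's for all $\epsilon$ and $\delta$. It is also below the polynomial $256(1/\epsilon)^2(1/\delta)+3$. Hence the statement contains [Kaw92, Theorem 4.1], including its explicit sample size.

Step (1) shows that $S$ probably misses little of $C$. Step (2) shows that $H$ is no larger than $C$.

### 4.1 Analysis: step (1)

**Lemma 4.2.** Let $0<\epsilon\le2$ and $n>(8/\epsilon)^2\log(4/\delta)$. With probability greater than $1-\delta$,

$$\operatorname{area}(C-S)<\frac{\epsilon}{2}\operatorname{area}(C).$$

**Proof.** Put $\gamma=\epsilon/8$ and take axes parallel to the sides of $C$. In each corner of $C$ place a *zone*, a copy of $C$ scaled by $\gamma$. The probability that some zone has no example is at most

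$$4(1-\gamma^2)^n\le 4e^{-\gamma^2n}<\delta .$$

Suppose that every zone has an example. Let $C'$ be $C$ scaled about its center by $1-2\gamma$, and let $z\in C'$. Each of the four closed quadrants with apex $z$ contains a zone, and hence an example. Every closed half-plane containing $z$ contains one of these quadrants. So no line strictly separates $z$ from $X$, that is, $z\in S$. Therefore $C'\subseteq S$, and the fraction of $C$ outside $S$ is at most $1-(1-2\gamma)^2<4\gamma=\epsilon/2$. □

### 4.2 Analysis: step (2)

**Lemma 4.3.** The output $H$ has the least area among all rectangles containing $X$. In particular, $\operatorname{area}(H)\le\operatorname{area}(C)$.

**Proof.** The area of the tightest rectangle around $X$ with a given orientation is a continuous periodic function of the angle. So there is a rectangle $B\supseteq X$ of least area, and each of its sides meets $X$. It suffices to show that some side contains two points of $X$. That side then contains an edge of $S$, so $B$ is one of the candidates $R(S,i)$.

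Suppose instead that each side contains exactly one point of $X$. (A point at a corner counts for both of its sides.) Let $u,v$ be Cartesian coordinates along the sides of $B$, and let $a,b$ be the corresponding side lengths. Consider the new coordinates

$$u+tv,\qquad v-tu .$$

They arise from $u,v$ by a rotation and a scaling by $\sqrt{1+t^2}$. Since $X$ is finite and each of the four extrema at $t=0$ is attained only once, the same points of $X$ maximize and minimize the new coordinates for all small $|t|$. The two differences between maximum and minimum are therefore $a+\alpha t$ and $b+\beta t$, for some constants $\alpha,\beta$. Thus $X$ lies in a rectangle of area

$$f(t)=\frac{(a+\alpha t)(b+\beta t)}{1+t^2}.$$

For small $t\ne0$,

$$f(t)\,f(-t)=\frac{(a^2-\alpha^2t^2)(b^2-\beta^2t^2)}{(1+t^2)^2}<(ab)^2 .$$

Hence $f(t)$ or $f(-t)$ is less than $ab=\operatorname{area}(B)$, a contradiction. □

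**Proof of Theorem 4.1.** Subtracting $\operatorname{area}(H\cap C)$ from both sides of the inequality in Lemma 4.3 gives $\operatorname{area}(H-C)\le\operatorname{area}(C-H)$. Since $S\subseteq H$,

$$\operatorname{area}(H\oplus C)\le2\operatorname{area}(C-H)\le2\operatorname{area}(C-S).$$

If $\epsilon>2$, the right side is always less than $\epsilon\operatorname{area}(C)$. If $\epsilon\le2$, it is so with probability greater than $1-\delta$, by Lemma 4.2. □

## 5 Supplement: Optimal Number of Examples

The proof of Kawase's theorem is complete and does not depend on this section. With one more computation, Lemma 4.3 also reduces $1/\epsilon^2$ to $1/\epsilon$.

**Proposition 5.1.** Let $0<\epsilon\le1$ and $0<\delta<1$. The conclusion of Theorem 4.1 holds whenever $n>(160/\epsilon)\log(8/\delta)$.

**Proof.** Write $C=[-a,a]\times[-b,b]$ and $r=1-\epsilon/10$. We use eight zones, namely

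$$[ra,a]\times[\tfrac34rb,b],\qquad[\tfrac34ra,a]\times[rb,b],$$

and their images under sign changes of the coordinates. Each covers at least a fraction $(1-r)/16=\epsilon/160$ of $C$. Some zone is empty with probability at most $8e^{-\epsilon n/160}<\delta$. Suppose that none is.

After a reflection if necessary, the sides of $H$ have unit normals $\pm(c,s)$ and $\pm(-s,c)$ with $0\le s\le c$. For $\lambda>0$ define

$$Q_\lambda=\{(u,v):\ |cu+sv|\le ac+\lambda bs,\ \ |cv-su|\le bc+\lambda as\}.$$

The rectangle $Q_1$ contains $C$. It also contains $H$, because it is parallel to $H$ and every side of $H$ meets $X$. For each side of the scaled rectangle $rQ_{3/4}$, one of the zones lies on or beyond the line of that side. Hence $rQ_{3/4}\subseteq H$.

Put $g=(a/b+b/a)cs$, and note that $g\ge2s^2$. Then

$$\frac{\operatorname{area}(Q_\lambda)}{\operatorname{area}(C)}=c^2+\lambda^2s^2+\lambda g .$$

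This equals $1+g$ for $\lambda=1$, and $1-\frac7{16}s^2+\frac34g\ge1+\frac g2$ for $\lambda=\frac34$. So $h=\operatorname{area}(H)/\operatorname{area}(C)$ satisfies $h\ge r^2(1+g/2)$, while $h\le1$ by Lemma 4.3. Since $H\oplus C\subseteq(Q_1-C)\cup(Q_1-H)$,

$$Er(H|C)\le 2g+1-h\le\left(\frac4{r^2}-1\right)h-3\le\frac{4(1-r^2)}{r^2}\le\frac{0.8\,\epsilon}{0.81}<\epsilon .\qquad\square$$

The standard comparison of two targets shows that this order is optimal for $\epsilon,\delta\le1/4$. Take a rectangle $D\subset C$ of area $(1-2\epsilon)\operatorname{area}(C)$. By the triangle inequality, no output is $\epsilon$-close to both $C$ and $D$. A sample from $C$ lies in $D$ with probability $(1-2\epsilon)^n\ge e^{-4\epsilon n}$, and conditionally on this it is a uniform sample from $D$. Any algorithm that meets the guarantee for both targets therefore has $\delta\ge(1-\delta)e^{-4\epsilon n}$, that is, $n\ge\frac1{4\epsilon}\log\frac{1-\delta}{\delta}$.

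## 6 Conclusion

Kawase's theorem follows from two facts: examples near the four corners force the output to cover most of the target, and the output has no more area than the target. This gives his guarantee with $(8/\epsilon)^2\log(4/\delta)+3$ examples. The second fact also shows that $A_0$ attains the optimal sample size $\Theta((1/\epsilon)\log(1/\delta))$ for small $\epsilon$ and $\delta$.
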